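\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{Finite length of deterministic optimization methods on Riemannian manifolds: a converse to the Kurdyka-\L ojasiewicz theorem in dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider smooth functions with Lipschitz gradient that satisfy $\|\grad f\|\ge\sigma(f-\min f)$ on a bounded initial sublevel set, where $\sigma$ is concave and $\log\sigma(s)/\log s$ has a limit at zero. If $1/\sigma$ is integrable at zero, this is the Kurdyka-\L ojasiewicz inequality, and steepest descent converges with finite length. We prove a converse for arbitrary black-box methods. On a complete Riemannian manifold of dimension $n\ge3$, some deterministic method converges to a minimizer with finite length on the whole class only if $1/\sigma$ is integrable. Without integrability, and for $n\ge2$, $p\ge1$, finite $p$-variation can be guaranteed deterministically if and only if $p\ge n-1$. In contrast, a randomized exhaustive search attains finite expected length in every finite dimension, with no gradient inequality. In infinite-dimensional separable Hilbert space, integrability is necessary even for almost sure weak convergence of randomized methods.
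\end{abstract}

\section{Introduction}
Our subject is the problem
\begin{equation}\label{problem}
\min\{f(x):x\in M\},
\end{equation}
in which $M$ is a complete Riemannian manifold and $f:M\to\R$ need not be convex. When $f$ has $L$-Lipschitz gradient, the basic method for \eqref{problem} is steepest descent,
\begin{equation}\label{sd}
x^{k+1}=\exp_{x^k}\bigl(-L^{-1}\grad f(x^k)\bigr).
\end{equation}
Smoothness alone does not force bounded gradient trajectories to converge; see Palis and de Melo \cite{PM} and Absil et al.\ \cite{AMA}. The standard remedy, due to \L ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}, is a gradient inequality. At the minimum value $f^*$ it reads
\begin{equation}\label{gi}
\|\grad f(x)\|\ge\sigma\bigl(f(x)-f^*\bigr),
\end{equation}
where
\begin{equation}\label{kl}
\int_0^1\frac{ds}{\sigma(s)}<+\infty .
\end{equation}
Together these form the Kurdyka-\L ojasiewicz (KL) inequality, with desingularizing function $\varphi(s)=\int_0^s dt/\sigma(t)$. Absil et al.\ \cite{AMA} and Attouch et al.\ \cite{ABS} used such inequalities to prove convergence of large families of descent methods in $\R^n$. Bento, da Cruz Neto and Oliveira \cite{BCO} did so on complete manifolds, with no sign condition on the curvature. In these works convergence comes from the stronger property of \emph{finite length},
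\begin{equation}\label{length}
\sum_{k=0}^{\infty}d(x^{k+1},x^k)<+\infty .
\end{equation}

The closest converse result we know is that of Bolte et al.\ \cite{BDLM}. Under compactness and Sard-type assumptions, they showed that a semiconvex function satisfies the KL inequality if and only if its piecewise subgradient curves have uniformly bounded length. That theorem concerns the gradient dynamics. Likewise, the counterexamples of \cite{PM,AMA} and of Bolte and Pauwels \cite{BP} concern particular dynamics. They leave open whether a better designed method could do without \eqref{kl}.

\medskip
{\bf Problem 1.} {\it Suppose that \eqref{kl} fails. Is there a method, not necessarily a descent method, that converges to a minimizer with finite length for all smooth functions satisfying \eqref{gi}?}
\medskip

Lower bounds valid for all methods go back to Nemirovski and Yudin \cite{NY}. For stationary points see Carmon et al.\ \cite{CDHS}, Bubeck and Mikulincer \cite{BM} and Hollender and Zampetakis \cite{HZ}, and for functions satisfying a gradient inequality see Masiha et al.\ \cite{MKT}. These bounds count evaluations. In Problem 1 evaluations are free: a method may postpone each move for as long as it wishes, and only its movement is charged. This also suggests a quantitative question.

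\medskip
{\bf Problem 2.} {\it Without \eqref{kl}, how regular can the sequence of iterates be made, and how does the answer depend on the dimension and on randomization?}
\medskip

We answer both questions for methods that see the germ of $f$ at points of their choice and have unlimited memory. The function $\sigma$ is assumed concave, with $\log\sigma(s)/\log s$ convergent as $s\downarrow0$. The class $\mathcal F_\sigma$, defined in Section~\ref{sec3}, consists of smooth functions with given bounds on the first two derivatives that satisfy \eqref{gi} on a bounded initial sublevel set. Our main result, Theorem~\ref{main}, is the following.

\medskip
{\it Let $2\le n=\dim M<\infty$ and $p\ge1$. Some deterministic method converges to a minimizer with finite $p$-variation for every $f\in\mathcal F_\sigma$ if and only if \eqref{kl} holds or $p\ge n-1$.}
\medskip

The case $p=1$ is finite length. Together with Theorems~\ref{random} and~\ref{hilbert}, it determines when finite length can be guaranteed on $\mathcal F_\sigma$:
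\begin{center}
\begin{tabular}{l|c|c}
 & deterministic & randomized (almost surely)\\ \hline
$n=2$ & always & always\\
$3\le n<\infty$ & if and only if \eqref{kl} & always\\
$M=\ell^2$ & if and only if \eqref{kl} & if and only if \eqref{kl}
\end{tabular}
\end{center}
In the last row, \eqref{kl} is necessary even for weak convergence. For example, for deterministic methods in dimension $n\ge3$, the restriction $\theta<1$ in \L ojasiewicz's inequality $\|\grad f\|\ge(f-f^*)^\theta$ cannot be removed by changing the method.

These statements concern classes of functions. They do not say that an individual function must satisfy the KL inequality to have descent sequences of finite length; convexity provides a different mechanism \cite{BDLM,DDDL}. Also, our methods that dispense with \eqref{kl} use exhaustive search. They mark the limits of the converse and are not meant to be efficient.

Section~\ref{sec2} fixes notation and recalls three classical facts. Section~\ref{sec3} defines the classes and the methods, and reduces all nonintegrable $\sigma$ to a single model. The converse is proved in Section~\ref{sec4}, and the matching methods are given in Section~\ref{sec5}. Section~\ref{sec6} treats Hilbert space.

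\section{Preliminaries}\label{sec2}
Throughout, $M$ is either a connected complete Riemannian manifold of dimension $n\ge2$, with distance $d$, or the real Hilbert space $\ell^2$, in which case we write $n=\infty$. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$. In a Euclidean or Hilbert space we write $|\cdot|$ for the norm, $\nabla$ for the gradient, and $\|u\|_m=\max_{0\le i\le m}\sup\|D^iu\|$.

For $1\le p<\infty$, the \emph{$p$-variation} of a sequence $\{x^k\}$ is
\[
\Var_p\{x^k\}=\sup_{k_0<k_1<\dots<k_N}\Bigl(\sum_{i<N}d(x^{k_{i+1}},x^{k_i})^p\Bigr)^{1/p}.
\]
It is nonincreasing in $p$, and $\Var_1$ is the sum in \eqref{length}. If the indices are divided into consecutive blocks sharing their endpoints, then $\Var_p$ is at most the sum of the $p$-variations of the blocks, by the triangle and Minkowski inequalities.

We use the following classical facts.
\begin{itemize}
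\item[\bf F1.] For $n\ge3$, every continuous path $[0,1]\to\R^n$ is a uniform limit of smooth embeddings (Whitney; see \cite[Chapter 2]{Hirsch}).
\item[\bf F2.] If $D_1,D_2$ are smoothly embedded closed $n$-balls in $B(0,1)\subset\R^n$, some diffeomorphism of $\R^n$ with compact support in $B(0,1)$ maps $D_1$ onto $D_2$ (the disc theorem; see \cite{Palais} and \cite[Chapter 8]{Hirsch}).
\item[\bf F3.] For each integer $m\ge1$ there is a surjection $[0,1]\to[0,1]^m$ which is H\"older continuous with exponent $1/m$ (see \cite{Milne}).
\end{itemize}

Finally, let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$. This function is smooth, is convex on $(-\infty,1/2]$, and satisfies $\psi'(t)=\psi(t)/t^2$ for $t>0$.

\section{Gradient inequalities and black-box methods}\label{sec3}
\begin{definition}
A modulus is a continuous concave function $\sigma:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that $\lim_{s\downarrow0}\log\sigma(s)/\log s$ exists.
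\end{definition}
Examples are $s^\theta$ with $0<\theta\le1$, and concave extensions of the germ $s\log^\beta(1/s)$ with $\beta\ge0$. They satisfy \eqref{kl} exactly when $\theta<1$ and $\beta>1$, respectively.

Fix $x^0\in M$ and $L,R>0$, and put $S_f=\{x:f(x)\le f(x^0)\}$.
\begin{definition}
The class $\mathcal L$ consists of the $L$-Lipschitz functions $f:M\to\R$ with $S_f\subset B(x^0,R)$. For a modulus $\sigma$, the class $\mathcal F_\sigma$ consists of the $C^\infty$ functions $f\in\mathcal L$ that have $\|\operatorname{Hess}f\|\le L$, attain their minimum $f^*$, and satisfy \eqref{gi} on $S_f$.
\end{definition}

\begin{definition}
A deterministic method is a rule which, for each $k\ge0$, assigns an iterate $x^k\in M$ and a query point $y^k\in M$ to the germs of $f$ at $y^0,\dots,y^{k-1}$. The iterate $x^0$ is the given point. A randomized method may also use a random seed, and for each $f$ the points $x^k,y^k$ are required to be random variables. A run solves $f$ if $\{x^k\}$ converges to a critical point of $f$ lying in $S_f$.
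\end{definition}
A method may depend on $M$, $x^0$, $L$, $R$ and $\sigma$. For nonsmooth $f$, ``critical'' refers to the limiting subdifferential, as in \cite{BCO}. We only need that a limit of local minimizers of a continuous function is critical. For $f\in\mathcal F_\sigma$, solving $f$ means converging to a minimizer.

We repeatedly use the following \emph{locality principle}, which is immediate by induction. Fix the seed. If $g=f$ near the points $y^0,\dots,y^{k-1}$ of the run on $f$, then the runs on $f$ and $g$ have the same $x^i,y^i$ for $i\le k$.

The sufficiency of \eqref{kl} is the known argument of \cite{AMA,ABS,BCO}, which we include for completeness.

\begin{proposition}\label{suff}
Let $n\le\infty$ and assume \eqref{kl}. Then \eqref{sd} solves every $f\in\mathcal F_\sigma$ with finite length.
\end{proposition}
\begin{proof}
Put $\Delta_k=f(x^k)-f^*$ and $g_k=\|\grad f(x^k)\|$. The Hessian bound gives $\Delta_k-\Delta_{k+1}\ge g_k^2/(2L)$. Hence $x^k\in S_f$ and $g_k\to0$. If $\Delta_k=0$, the sequence is constant from then on. Otherwise
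\[
d(x^{k+1},x^k)\le\frac{g_k}{L}\le\frac{2(\Delta_k-\Delta_{k+1})}{\sigma(\Delta_k)}\le2\int_{\Delta_{k+1}}^{\Delta_k}\frac{ds}{\sigma(s)} .
\]
Sum over $k$ and use completeness.
\end{proof}

We next reduce every modulus violating \eqref{kl} to the case $\sigma(s)=s$.

\begin{lemma}\label{repar}
If a modulus $\sigma$ violates \eqref{kl}, there is $\Lambda_1\in C^\infty([0,1])$ with $\Lambda_1(0)=0$ and $s\Lambda_1'(s)\ge\sigma(\Lambda_1(s))>0$ for $0<s\le1$.
\end{lemma}
\begin{proof}
The limit of $\log\sigma(s)/\log s$ is at most $1$ by concavity, and at least $1$ because \eqref{kl} fails. So $\omega(t)=e^t\sigma(e^{-t})$, $t\ge0$, is positive and nondecreasing, and
\[
\omega(t+1)\le C\omega(t),\qquad \omega(t)=e^{o(t)},\qquad\int_0^\infty\frac{dt}{\omega(t)}=\infty .
\]
If $\omega$ is bounded, replace it by the larger function $\sup\omega+t$, which has the same properties. Thus we may assume $\omega(t)\to\infty$. Averaging $\omega(t+\cdot)$ against a smooth probability density supported in $(0,1)$ gives a smooth $\tilde\omega$ with $\omega\le\tilde\omega\le C\omega$ and $|\tilde\omega^{(m)}|\le C_m\omega$.

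The solution of $t'(\tau)=\tilde\omega(t(\tau))$, $t(0)=0$, exists for all $\tau\ge0$, and $t(\tau)/\tau\to\infty$. Each derivative of $t(\tau)$ is a polynomial in $\tilde\omega(t),\tilde\omega'(t),\dots$, and so is bounded by $e^{o(t)}$. Put $\Lambda_1(s)=e^{-t(\tau)}$, where $\tau=\log(1/s)$. Then
\[
s\Lambda_1'(s)=\tilde\omega(t)e^{-t}\ge\sigma(e^{-t}).
\]
Moreover $|\Lambda_1^{(m)}(s)|\le e^{m\tau-t+o(t)}\to0$ as $s\downarrow0$, for each $m\ge0$. Hence $\Lambda_1$ extends smoothly to $0$.
\end{proof}

Let $E=T_{x^0}M$ and $U=B(0,1/4)\subset E$. Fix a smooth nondecreasing $\psi_0:\R\to[0,1]$ that equals $\psi$ on $(-\infty,1]$ and is constant on $[2,\infty)$, and put
\[
u_0(z)=\psi_0\bigl(|z|^2-1/64\bigr).
\]
This function has zero set $\bar B(0,1/8)$, is convex on $U$, is constant for $|z|\ge2$, and satisfies $|\nabla u_0|\ge2u_0$ on $\bar B(0,1)$.

A \emph{model function} is a smooth $u:E\to[0,\infty)$ such that
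\[
u=u_0\ \text{off }U,\qquad\|u-u_0\|_2\le1,\qquad\min u=0,\qquad|\nabla u|\ge u\ \text{on }B(0,1).
\]

\begin{lemma}\label{transfer}
Let $\sigma$ be a modulus violating \eqref{kl}. There are a smooth bi-Lipschitz embedding $\Phi:B(0,3)\to M$ and a smooth strictly increasing function $\Lambda$ on $[0,2]$, with $\Lambda(0)=0$, having the following property. For every model function $u$, the function $\hat u=\Lambda\circ u\circ\Phi^{-1}$, extended to $M$ by a constant, belongs to $\mathcal F_\sigma$.
\end{lemma}
\begin{proof}
Fix $z^0$ with $|z^0|=1/2$ and put $\Phi(z)=\exp_{x^0}(\vartheta(z-z^0))$. For small $\vartheta>0$ this is a bi-Lipschitz embedding of $B(0,4)$ into $B(x^0,R)$ with $\|D\Phi\|\le1$. Put $\Lambda(s)=\Lambda_1(\varepsilon s)$. For small $\varepsilon>0$, the gradient and Hessian of $\hat u$ are bounded by $L$ for all model functions $u$.

Since $u(z)>u(z^0)$ for $|z|>1/2$, we have $S_{\hat u}\subset\Phi(\bar B(0,1/2))$. On this set
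\[
\|\grad\hat u\|\ge\Lambda'(u)|\nabla u|\ge u\Lambda'(u)\ge\sigma(\hat u).
\]
As $\min\hat u=0$, the lemma follows.
\end{proof}

In Sections~\ref{sec4} and~\ref{sec6} we identify $B(0,3)$ with its image under $\Phi$, and ``the run on $u$'' means the run on $\hat u$. The minimizers of $\hat u$ are the zeros of $u$. When $M=\ell^2$, the map $\Phi$ is affine and identifies all of $E$ with $M$.

\section{A converse result for deterministic methods}\label{sec4}
Recall that the upper box dimension of a bounded set is $\limsup_{\delta\downarrow0}\log N(\delta)/\log(1/\delta)$, where $N(\delta)$ is the largest cardinality of a $\delta$-separated subset.

\begin{theorem}\label{lower}
Let $3\le n<\infty$ and let $\sigma$ be a modulus violating \eqref{kl}. Suppose that a deterministic method solves every function in $\mathcal F_\sigma$. Then there is $f\in\mathcal F_\sigma$, with a unique minimizer, for which the set of iterates has upper box dimension at least $n-1$. For this $f$ we have $\Var_p\{x^k\}=\infty$ whenever $1\le p<n-1$. In particular, \eqref{length} fails.
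\end{theorem}

The proof uses a resisting oracle, in the sense of \cite{NY}. Since the method may wait, we must be able to shrink the set of possible minimizers indefinitely without losing our later options. We therefore keep this set close to an arc, and we choose the arc so that it contains in advance a reply to each sequence of moves. The first lemma constructs the arc.

\begin{lemma}\label{arc}
Let $n\ge3$, let $B\subset\R^n$ be an open ball of radius $\rho$, and let $Z\subset\R^n$ be finite and nonempty. For $0<\delta<\rho$ put
\begin{equation}\label{rounds}
m=\Bigl\lfloor\frac{(\rho/\delta)^{n-1}}{6\cdot10^n}\Bigr\rfloor .
\end{equation}
There are a smooth embedding $\gamma:[0,1]\to B$ and nondegenerate closed intervals $I(w)$, indexed by the words $w=(z_1,\dots,z_i)\in Z^i$ with $0\le i\le m$, such that $I(\emptyset)=[0,1]$, $I(w,z)\subset I(w)$, and
\begin{equation}\label{avoid}
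|\gamma(t)-z_l|>4\delta\qquad\text{for }t\in I(z_1,\dots,z_i)\text{ and }1\le l\le i .
\end{equation}
\end{lemma}
\begin{proof}
For a word $w=(z_1,\dots,z_i)$ put $G(w)=B\setminus\bigcup_l\bar B(z_l,4\delta)$. We first show that $G(w)$ has a component containing more than half of the volume of $B$.

Let $X,Y$ be independent and uniform in $B$, and fix $t\in[0,1]$. Conditionally on the variable with the smaller coefficient, $(1-t)X+tY$ is uniform in a ball of radius at least $\rho/2$. So it lies in a given ball of radius $5\delta$ with probability at most $(10\delta/\rho)^n$. Divide $[X,Y]$ into $\lceil\rho/\delta\rceil\le2\rho/\delta$ equal parts. Each of its points is within $\delta$ of the midpoint of a part. Consequently
\[
\mathbb P\bigl([X,Y]\cap\bar B(z,4\delta)\ne\emptyset\bigr)\le2\cdot10^n(\delta/\rho)^{n-1}\qquad(z\in\R^n).
\]
By \eqref{rounds}, $[X,Y]\subset G(w)$ with probability at least $2/3$. If $v_1,v_2,\dots$ are the volumes of the components of $G(w)$, divided by that of $B$, it follows that $\max_jv_j\ge\sum_jv_j^2\ge2/3$.

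Let $G^*(w)$ be the unique component of relative volume greater than $1/2$. It is open and path connected. Uniqueness gives $G^*(w,z)\subset G^*(w)$.

We now define a path in $G^*(w)$ by downward induction on the length of $w$. For length $m$, take a constant path. For a shorter word, concatenate the paths of all the words $(w,z)$, $z\in Z$, inserting connecting paths inside $G^*(w)$. The path of the empty word then has nested parameter intervals $I(w)$, and it maps each $I(w)$ into $G^*(w)$. These finitely many inclusions survive small uniform perturbations, so {\bf F1} gives the embedding $\gamma$.
\end{proof}

Next we show that the zero set can be shrunk around any arc while keeping the gradient inequality.

\begin{definition}
A well is a smooth function $u:\R^n\to[0,\infty)$, equal to $u_0$ off $U$, whose zero set $K$ lies in $U$, and such that:
\begin{itemize}
\item[\bf W1.] $|\nabla u|>u$ on $\bar B(0,1)\setminus K$;
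\item[\bf W2.] for some diffeomorphism $\Psi$ of $\R^n$ and some $A>0$, we have $K=\{|\Psi|\le1\}$, and $u=\psi\bigl((|\Psi|^2-1)/A\bigr)$ near $K$.
\end{itemize}
\end{definition}
The function $u_0$ is a well, with $\Psi(z)=8z$ and $A=64$.

\begin{lemma}\label{shrink}
Let $u$ be a well with zero set $K$, and let $W$ be a neighborhood of $K$. Let $O\subset\inte K$ be an open set containing a smoothly embedded compact arc $\Gamma$. For every $r\in\mathbb N$ and $\eta>0$ there is a well $u'\ge u$, with zero set $K'$, such that
\[
\Gamma\subset\inte K',\qquad K'\subset O,\qquad u'=u\ \text{off }W,\qquad\|u'-u\|_r\le\eta .
\]
\end{lemma}
\begin{proof}
Extend $\Gamma$ slightly and take a thin ellipsoid in tubular coordinates around it. This gives a smoothly embedded closed ball $K'\subset O$ with $\Gamma\subset\inte K'$. By {\bf F2}, some diffeomorphism $\Theta$ compactly supported in $B(0,1)$ maps $\Psi(K')$ onto $\bar B(0,1/2)$. Put $\Psi'=2\,\Theta\circ\Psi$ and $q=|\Psi'|^2-1$. Then $K'=\{q\le0\}$, the gradient of $q$ does not vanish on $\{q\ge0\}$, and $q=4|\Psi|^2-1$ off $K$.

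Choose a compact neighborhood $W'\subset W\cap U$ of $K$ on which the formula in {\bf W2} holds. Choose a smooth $\zeta:\R^n\to[0,1]$, supported in $W'$ and equal to $1$ on an open set $W''\supset K$. For $A'>0$ put
\[
v=\psi(q/A'),\qquad u'=u+\zeta v .
\]
The zero set of $u'$ is $K'$, and $u'=v$ near $K'$, so {\bf W2} holds. As $A'\to\infty$, the function $\zeta v$ tends to zero uniformly with all its derivatives. Hence, for large $A'$, we have $\|u'-u\|_r\le\eta$, and {\bf W1} persists on the compact set $\bar B(0,1)\setminus W''$.

On $W''\setminus K'$ we have $|\nabla v|=A'|\nabla q|\,v/q^2>v$ for large $A'$, by compactness of $W'\cap\{q\ge0\}$. On $K$ both $u$ and $\nabla u$ vanish. On $W''\setminus K$ both $\nabla u$ and $\nabla v$ are positive multiples of $\nabla|\Psi|^2$. Therefore, throughout $W''\setminus K'$,
\[
|\nabla u'|=|\nabla u|+|\nabla v|>u+v=u' .\qedhere
\]
\end{proof}

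For the rest of this section we assume the hypotheses of Theorem~\ref{lower}. A \emph{position at time $k$} consists of a well $u_k$, with zero set $K_k$, and a compact neighborhood $W_k$ of $K_k$ containing none of the points $y^0,\dots,y^{k-1}$ of the run on $u_k$. The position at time $0$ is $u_0$ with $W_0=\bar B(0,1/5)$.

To make a \emph{move}, choose an embedded arc $\Gamma$ and an open set $O$ with
\[
\Gamma\subset O\subset\inte K_k\setminus\{y^k\}.
\]
Let $u_{k+1}$ be given by Lemma~\ref{shrink} with $W=W_k$, $r=k+2$ and $\eta=2^{-k-1}$. Let $W_{k+1}\subset O$ be a compact neighborhood of $K_{k+1}$. By locality, the points $x^i,y^i$ with $i\le k$ are unchanged, so this is a position at time $k+1$. We only consider positions reached by moves from time $0$.

Along any infinite sequence of moves, $u_k$ increases and converges with all derivatives. Its limit $u$ is a model function whose zero set is the nonempty compact set $\bigcap_kK_k$. Since the sets $W_k$ decrease, $u=u_k$ off $W_k$. Hence the run on $u$ consists exactly of the points $x^k,y^k$ produced during the moves.

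\begin{lemma}\label{wait}
Consider a position at time $k$, an embedded arc $\Gamma\subset\inte K_k$, and $\varepsilon>0$. Finitely many moves lead to a time $k'>k$ and a vector $h$, with $|h|<\varepsilon$, such that
\[
\Gamma+h\subset\inte K_{k'},\qquad K_{k'}\cup\{x^{k'}\}\subset\{z:\dist(z,\Gamma)<\varepsilon\}.
\]
\end{lemma}
\begin{proof}
Consider the following infinite sequence of moves. At time $k+i$, translate the current arc by a vector of norm less than $\varepsilon2^{-i-3}$, so that it stays in $\inte K_{k+i}$ and misses $y^{k+i}$. This is possible because an embedded arc has empty interior. Move with the translated arc, choosing $O$ inside the $\varepsilon/2$-neighborhood of $\Gamma$.

The limit is a model function whose zeros are all within $\varepsilon/2$ of $\Gamma$. By Lemma~\ref{transfer} and the hypothesis on the method, its iterates converge to such a zero. So $\dist(x^{k'},\Gamma)<\varepsilon$ for some $k'>k$. Keep the moves up to time $k'$ and discard the others.
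\end{proof}

\subsubsection*{Proof of Theorem~\ref{lower}}
We make moves in stages $j=1,2,\dots$. At the start of stage $j$, choose an open ball $B$ of radius $\rho\le1/j$ inside the current zero set. Choose $\delta=\delta_j<\rho$ so small that the integer $m$ in \eqref{rounds} satisfies
\[
m\ge\delta^{-(n-1)+1/j}.
\]
Let $Z$ be a finite $\delta$-net of $B$, and take $\gamma$ and $I(w)$ from Lemma~\ref{arc}.

The stage has rounds $i=0,\dots,m$. At the start of round $i$ we have a word $w_i=(z_1,\dots,z_i)$, and the interior of the current zero set contains a translate of $\gamma(I(w_i))$ by a vector of norm at most $i\delta/(m+1)$. This holds for $i=0$ with the empty word. Apply Lemma~\ref{wait} to that translate, with $\varepsilon=\delta/(m+1)$. We obtain an iterate $a_i$ with
\[
\dist\bigl(a_i,\gamma(I(w_i))\bigr)<\delta .
\]
If $i<m$, choose $z_{i+1}\in Z$ with $|z_{i+1}-a_i|<2\delta$, and restrict the translated arc given by the lemma to the interval $I(w_i,z_{i+1})$. This prepares round $i+1$.

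For $i<l\le m$, the word $w_l$ contains $z_{i+1}$. So \eqref{avoid} gives
\[
|a_l-a_i|>4\delta-\delta-2\delta=\delta .
\]
Thus stage $j$ produces $m+1$ iterates that are $\delta_j$-separated.

After all stages we obtain a model function $u$, whose run contains all these iterates. Its zero set is a single point, because after stage $j$ the zero set has diameter at most $4/j$. Put $f=\hat u\in\mathcal F_\sigma$. Since $\Phi$ is bi-Lipschitz, the set of iterates has upper box dimension at least $n-1$. Moreover, for some $c>0$ and every $j$,
\[
\bigl(\Var_p\{x^k\}\bigr)^p\ge c^p\,\delta_j^{\,p-(n-1)+1/j},
\]
and the right side tends to infinity if $p<n-1$. \qed

\begin{remark}
If $M=\R^n$, one may take $\psi_0=\psi$ and use the affine map $\Phi$ on the whole space. The function in Theorem~\ref{lower} then has exactly one critical point in $\R^n$. On any $M$, the theorem also gives infinite length for every quasi distance bounded below by a positive multiple of $d$, such as those in \cite[Section 7]{BCO}.
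\end{remark}

\section{Methods of finite variation without the KL inequality}\label{sec5}
In this section $n<\infty$ and $f\in\mathcal L$. Constants $C$ depend only on $M$, $x^0$ and $R$. Cover $\bar B(x^0,R)$ by finitely many images of $[0,1]^n$ under smooth embeddings, and call them the \emph{cubes of level $0$}. Dyadic subdivision gives cubes of levels $j=1,2,\dots$, each cube having $2^n$ children. There are at most $C2^{nj}$ cubes of level $j$, each of diameter at most $C2^{-j}$.

Both methods below query a fixed dense sequence $y^0=x^0,y^1,\dots$ in $M$ and use only function values. For $k\ge1$, and for $P$ equal to $M$ or to a cube, put
\[
\ell_k(x)=\max_{i<k}\bigl(f(y^i)-L\,d(x,y^i)\bigr),\qquad m_k(P)=\min\{f(y^i):i<k,\ y^i\in P\},
\]
with $\min\emptyset=+\infty$, and
\[
A_k(P)=\{x\in P:\ell_k(x)\le m_k(P)\}.
\]
We have $\ell_k\uparrow f$ and $m_k(P)\downarrow\min_Pf$. So the closed sets $A_k(P)$, which are known at time $k$, decrease to $\operatorname{argmin}_Pf$.

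\subsection{A deterministic method}
We trap a local minimizer by examining the walls of shrinking cubes. Such traps are used to save evaluations in \cite{BM,HZ}. Here the iterates sweep the walls monotonically, in order to save movement.

\begin{theorem}\label{sweep}
Let $2\le n<\infty$. There is a deterministic method, using only function values, that solves every $f\in\mathcal L$ with $\Var_{n-1}\{x^k\}\le C$. In particular, on a surface it has bounded length.
\end{theorem}
\begin{proof}
Regard the cubes of level $0$ as the children of $P_{-1}=M$. For $P=M$ (with $j=-1$), and for each cube $P$ of level $j$, there is a curve $c_P:[0,1]\to P$ that covers the boundaries of all children of $P$ and satisfies
\begin{equation}\label{holder}
d(c_P(s),c_P(t))\le C2^{-j}|s-t|^{1/(n-1)} .
\end{equation}
Indeed, apply {\bf F3} to each of the finitely many faces and join the resulting curves by Lipschitz paths. For cubes, use rescaled copies of one such curve in $[0,1]^n$.

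The method works in phases $j=-1,0,1,\dots$, starting at time $1$. At a time $k$ in phase $j$ there are two cases.
\begin{itemize}
\item[(a)] The curve $c_{P_j}$ meets $A_k(P_j)$. Let $t_k$ be the least parameter at which it does, put $x^k=c_{P_j}(t_k)$, and remain in phase $j$.
\item[(b)] The curve misses $A_k(P_j)$. Let $x^k$ be a query point in $P_j$ with value $m_k(P_j)$. Let $P_{j+1}$ be a child of $P_j$ containing it, and pass to phase $j+1$.
\end{itemize}
In case (b), induction on $j$ gives $f(x^k)\le f(x^0)$. In particular, the required child exists when $j=-1$. Also $f\ge\ell_k>f(x^k)$ on $\partial P_{j+1}$. Hence, for every $j$ that occurs, the minimizers of $f$ over $P_j$ are local minimizers of $f$ on $M$, and they lie in $S_f$.

If some phase $j$ never ends, the parameters $t_k$ are nondecreasing. The iterates then converge to a point of $\bigcap_kA_k(P_j)=\operatorname{argmin}_{P_j}f$. If every phase ends, the cubes $P_j$ shrink to a point. This point is the limit of the iterates, and it is a limit of local minimizers in $S_f$. In both cases the run solves $f$.

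During phase $j$ the iterates jump to $c_{P_j}$, move monotonically along it, and jump at most once more. By \eqref{holder}, this block has $(n-1)$-variation at most $C2^{-j}$. Summing over $j$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $2\le n<\infty$, let $\sigma$ be a modulus and let $1\le p<\infty$. The following are equivalent:
\begin{itemize}
\item[(i)] some deterministic method solves every $f\in\mathcal F_\sigma$ with $\Var_p\{x^k\}<\infty$;
\item[(ii)] $\int_0^1ds/\sigma(s)<\infty$, or $p\ge n-1$.
\end{itemize}
\end{theorem}
\begin{proof}
Proposition~\ref{suff} and Theorem~\ref{sweep} show that (ii) implies (i). If (ii) fails, then $1\le p<n-1$, so $n\ge3$, and Theorem~\ref{lower} shows that (i) fails.
\end{proof}

\subsection{A randomized method}
The next method is a multiscale version of ``follow the perturbed leader''. The use of exponential perturbations to make the leader change rarely is taken from Kalai and Vempala \cite{KV}.

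\begin{theorem}\label{random}
Let $2\le n<\infty$. There is a randomized method, using only function values, whose iterates converge almost surely to a global minimizer for every $f\in\mathcal L$, and satisfy
\[
\mathbb E\sum_{k=0}^\infty d(x^{k+1},x^k)^q\le C_q\qquad\text{for every }q>0 .
\]
The constant $C_q$ depends only on $q$, $M$, $x^0$ and $R$.
\end{theorem}
\begin{proof}
A \emph{branch} is a sequence $\beta=(\beta_0,\beta_1,\dots)$ of cubes, starting at level $0$, each a child of the preceding one. Branches form a compact space in the product topology. The map $\pi$ sending a branch to the common point of its cubes is continuous. The sets $\mathcal B_k=\pi^{-1}(A_k(M))$ are nonempty, compact and decreasing, and they are not random.

Attach to the cubes $Q$ independent exponential variables $Z_Q$ of mean $1$. With $w_j=(j+1)^{-3}$, put
\[
\xi(\beta)=\sum_{j\ge0}w_jZ_{\beta_j},\qquad\Xi=\sum_{j\ge0}w_j\max_{Q\text{ of level }j}Z_Q .
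\]
The maximum of $N$ such variables has mean at most $1+\log N$, so $\mathbb E\,\Xi\le C$. Thus $\xi$ is almost surely continuous. Put $\mu_k=\max_{\mathcal B_k}\xi$. Then $\Xi\ge\mu_1\ge\mu_2\ge\dots\ge0$.

Fix a cube $Q$ of level $j$ and condition on all variables except $Z_Q$. The maximum of $\xi$ over the branches of $\mathcal B_k$ through $Q$ is $w_jZ_Q$ plus a constant. The maximum over the other branches is a constant. (A maximum over the empty set is $-\infty$.) So ties have probability zero. As there are countably many cubes, $\mu_k$ is almost surely attained at a unique branch $\beta^k$. The method outputs $x^k=\pi(\beta^k)$ for $k\ge1$.

Under the same conditioning, there are $\alpha,\alpha'\in[0,\infty]$ and constants $c,c'$ such that
\[
\mu_k=c+w_j(Z_Q-\alpha)_+,\qquad\mu_{k+1}=c'+w_j(Z_Q-\alpha')_+ .
\]
Setting $Z_Q=0$ shows that $c\ge c'$. Up to null sets, $\beta^k_j=Q$ if and only if $Z_Q>\alpha$, and $\beta^{k+1}_j=Q$ if and only if $Z_Q>\alpha'$. If $\alpha<\alpha'$, then conditionally
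\[
\mathbb E\bigl[(\mu_k-\mu_{k+1})\mathbf 1_{\{\beta^k_j=Q\}}\bigr]\ge w_j(e^{-\alpha}-e^{-\alpha'})=w_j\,\mathbb P\bigl(\beta^k_j=Q\ne\beta^{k+1}_j\bigr).
\]
If $\alpha\ge\alpha'$, the last probability is zero, so the inequality between the outer terms still holds. Remove the conditioning, and sum over the cubes of level $j$ and over $k$. We obtain
\[
\sum_{k\ge1}\mathbb P\bigl(\beta^{k+1}_j\ne\beta^k_j\bigr)\le\frac{\mathbb E\,\Xi}{w_j}\le C(j+1)^3 .
\]
If two branches first differ at level $j$, their images are within $C2^{-j}$ of each other. Therefore
\[
\mathbb E\sum_{k\ge1}d(x^{k+1},x^k)^q\le\sum_{j\ge0}(C2^{-j})^q\,C(j+1)^3<\infty ,
\]
and also $d(x^1,x^0)\le C$. The case $q=1$ gives almost sure convergence. The limit lies in $\bigcap_kA_k(M)=\operatorname{argmin}f$.
\end{proof}

\section{The infinite-dimensional case}\label{sec6}
In Hilbert space randomization no longer helps, and convergence itself requires \eqref{kl}.

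\begin{theorem}\label{hilbert}
Let $M=\ell^2$ and let $\sigma$ be a modulus. The following are equivalent:
\begin{itemize}
\item[(i)] $\int_0^1ds/\sigma(s)<\infty$;
\item[(ii)] steepest descent \eqref{sd} solves every $f\in\mathcal F_\sigma$ with finite length;
\item[(iii)] there is a randomized method whose iterates, for each $f\in\mathcal F_\sigma$, almost surely converge weakly to a minimizer.
\end{itemize}
\end{theorem}

By Proposition~\ref{suff}, it remains to prove that (iii) implies (i). For the rest of the section we assume that (i) fails, and we fix a method as in (iii). We shall attract its iterates to one end of a segment, and then move the minimizer to the other end through a cone which the method has not queried.

Here ``smooth'' includes boundedness of each derivative. Fix a unit vector $e$ and put
\[
\chi(t)=\frac{\psi(t-1)}{\psi(t-1)+\psi(2-t)} .
\]
This function is nondecreasing, vanishes exactly on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and satisfies $\chi'(t)/\chi(t)\to\infty$ as $t\downarrow1$.

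\begin{definition}
A triple $(u,a,b)$ is admissible if $u\ge0$ is smooth, $u=u_0$ off $U$, $|a-b|=1/5$, the segment $[a,b]$ lies in $\inte u^{-1}(0)$, and:
\begin{itemize}
\item[\bf A1.] for some $\lambda>1$, we have $|\nabla u|\ge\lambda u$ on $B(0,1)$;
\item[\bf A2.] for some $s>0$, the set $\{u\le2s\}$ lies in $U$, and $\langle\nabla u(x),x-a\rangle\ge u(x)$ on this set.
\end{itemize}
\end{definition}
The triple $(u_0,e/10,-e/10)$ is admissible, since $u_0$ is convex on $U$.

\begin{lemma}\label{swap}
Let $(u,a,b)$ be admissible, let $m\ge2$ be an integer and let $s_0>0$. Let $0<\eta\le10^{-3}$ satisfy $\|u-u_0\|_2+\eta\le1$. There are an admissible triple $(u',a',b')$, an integer $T\ge m$ and a closed set $\mathcal C\subset u^{-1}(0)$ such that:
\begin{itemize}
\item[(a)] $u'\ge u$, $\|u'-u\|_m\le\eta$, and $u'=u$ on $\{u>s_0\}$;
\item[(b)] $|a'-b|\le2\eta$, $|b'-a|\le\eta$, and $u'$ is bounded away from zero off $\mathcal C$;
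\item[(c)] with probability at least $1-4\eta$, the run on $u'$ satisfies $y^0,\dots,y^{T-1}\notin\mathcal C$ and $|\langle x^T-a,e\rangle|\le2\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $0<\rho\le\eta$ so that $u$ vanishes on the tube $\mathcal T=\{x:\dist(x,[a,b])<6\rho\}$. Choose $s\le s_0/2$ as in {\bf A2}, and put $\zeta=1-\chi(u/s)$. Then $\zeta=1$ on $\{u\le s\}$, and $\zeta$ is supported in $\{u\le2s\}\subset U$. Below, constants $c$ depend only on $u,a,b,m,\rho,s$. We fix $h>0$, sufficiently small in terms of these data and $\eta$.

\smallskip
\emph{Step 1: hiding a minimizer near $a$.} For a ball $B=\bar B(z,r)\subset U$, let $kB=\bar B(z,kr)$ and $v_B(x)=\psi(|x-z|^2-r^2)$. The function $v_B$ is convex on $U$, and its Hessian is uniformly positive definite on $U\setminus2B$.

We construct balls $B_i$ and convex functions $V_i\ge0$ on $U$, such that $V_i$ has zero set $B_i$ and has uniformly positive definite Hessian on $U\setminus2B_i$. Start with $B_0=\bar B(a,\rho)$ and $V_0=v_{B_0}$.

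Given $V_i$, choose $B_{i+1}$ with $3B_{i+1}\subset\inte B_i$, so that the query $y^i$ of the run on $u+h\zeta V_i$ lies in $3B_{i+1}$ with probability at most $\eta2^{-i-1}$. This is possible because $\inte B_i$ contains infinitely many disjoint closed balls. Put
\[
V_{i+1}=V_i+\alpha_i\zeta_iv_{B_{i+1}},
\]
where $\zeta_i\ge0$ is a smooth radial cutoff, equal to $1$ on $2B_i$ and supported in $3B_i$. On $2B_i$ the added term has the Hessian of $\alpha_iv_{B_{i+1}}$. Off $2B_i$ the Hessian of $V_i$ dominates it when $\alpha_i>0$ is small. So the required properties persist, and we may also arrange that $\|V_{i+1}-V_i\|_{m+i}\le2^{-i}$.

The limit $V=\lim V_i$ is smooth and convex on $U$, equals $V_0$ off $3B_0$, and satisfies $\|V\|_m\le c$. It vanishes, with all derivatives, at the common point $\bar x$ of the balls $B_i$. Each $V_i$ is a positive constant on $\partial(2B_i)$, so by convexity it is at least that constant off $2B_i$. It follows that
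\[
g=u+h\zeta V
\]
vanishes only at $\bar x$, and is bounded away from zero off each neighborhood of $\bar x$.

The functions $V_l$ with $l\ge i$, and also $V$, agree with $V_i$ off $3B_i$. Suppose that none of the exceptional events above occurs. By locality and induction on $i$, the query $y^i$ is then the same for all these functions, and it lies outside $3B_{i+1}$. Hence, with probability at least $1-\eta$, the run on $g$ never queries $\bar x$.

\smallskip
\emph{Step 2: attracting the iterates.} On $\mathcal T$ we have $g=hV$, so $\langle\nabla g,x-\bar x\rangle\ge g$ by convexity. Near a point of $\{u<s\}\setminus\mathcal T$ we have $g=u+hV_0$, so $\langle\nabla g,x-a\rangle\ge g$ by {\bf A2} and convexity. As $U$ has diameter $1/2$, it follows that $|\nabla g|\ge2g$ on $\{u<s\}$. On $\{u\ge s\}\cap B(0,1)$ we have $|\nabla g|\ge\lambda u-ch$ and $g\le u+ch$. Since $h$ is small, $g$ satisfies {\bf A1} and $\|g-u\|_m\le\eta$.

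Thus $g$ is a model function, and the iterates of its run converge weakly to $\bar x$ almost surely. Choose $T\ge m$, and then $\delta>0$, such that in this run
\begin{equation}\label{prob}
\mathbb P\bigl(|\langle x^T-\bar x,e\rangle|>\eta\bigr)\le\eta,\qquad\mathbb P\bigl(\min_{k<T}|y^k-\bar x|<\delta\bigr)\le2\eta .
\end{equation}

\emph{Step 3: choosing a cone.} Put $\nu_0=5(b-a)$, $w=\rho/10$ and $\tau=\min\{\rho/2,\delta/20\}$. Take orthonormal vectors $e_1,e_2,\dots$ orthogonal to $\nu_0$, and put $\nu_i=\nu_0\cos\rho+e_i\sin\rho$. These are unit vectors with $|\nu_i-\nu_0|\le\rho$, and $|\nu_i-\nu_l|>8w$ for distinct $i,l\ge1$. Fix a convex $C^\infty$ function $\kappa:\R\to[0,\infty)$, depending only on $\rho$, with $\kappa(t)=0$ for $t\le1/5+\rho$ and $\kappa(t)>2t$ for $t\ge1/5+2\rho$.

For $\nu=\nu_i$, let $x^\perp$ be the component of $x-\bar x$ orthogonal to $\nu$, and define
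\[
t(x)=\langle x-\bar x,\nu\rangle+2\tau,\qquad G(x)=\Bigl(\frac{|x^\perp|^2}{w^2}+\tau^2+\kappa(t)^2\Bigr)^{1/2},\qquad\mathcal C_\nu=\{G\le2t\}.
\]
On $\mathcal C_\nu$ we have
\begin{equation}\label{cone}
\tau/2\le t\le1/5+2\rho<1,\qquad|x^\perp|\le2wt,\qquad|x-\bar x|\le4t .
\end{equation}
These bounds, with $|\bar x-a|\le\rho$ and $|\nu-\nu_0|\le\rho$, give $\dist(x,[a,b])\le5\rho$. So $\mathcal C_\nu\subset\mathcal T$.

If $x\in\mathcal C_\nu$ and $|x-\bar x|\ge\delta$, then $t\ge5\tau$, and so $\langle x-\bar x,\nu\rangle\ge t/2$. The angle between $x-\bar x$ and $\nu$ is then at most $4w$. Hence the infinitely many sets $\mathcal C_{\nu_i}\setminus B(\bar x,\delta)$ are disjoint. One of them contains some $y^k$ with $k<T$ with probability at most $\eta$. Fix the corresponding $\nu$ and put $\mathcal C=\mathcal C_\nu$. By \eqref{prob} and locality, statement (c) holds for every function $u'$ that agrees with $g$ off $\mathcal C$.

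\smallskip
\emph{Step 4: lowering the function in the cone.} Put $N=G/t$ on $\{t>0\}$. Let $\phi=\chi(N)$ on $\mathcal C$ and $\phi=1$ off $\mathcal C$. This function is smooth, by \eqref{cone}. Define
\[
u'=u+h\zeta V\phi=g\phi,\qquad a'=\bar x+\nu/5,\qquad b'=\bar x .
\]
On $\mathcal C$ we have $\|D^i(G^2)\|\le ct^{2-i}$ for $i\le m$. Since $\phi$ is a fixed smooth function of $G^2/t^2$, it follows that $\|D^i\phi\|\le ct^{-i}$. Taylor's formula at $\bar x$ and \eqref{cone} give $\|D^iV\|\le ct^{m-i}$ on $\mathcal C$. By Leibniz's rule,
\[
\|u'-u\|_m\le ch .
\]
The constant does not depend on $h$, $T$, $\tau$ or $\nu$, so $h$ can indeed be fixed in advance with $ch\le\eta$. This proves (a). Statement (b) holds because $\mathcal C$ is a neighborhood of $\bar x$.

\smallskip
\emph{Step 5: admissibility.} The zero set of $u'$ is $\{N\le1\}$. On $[a',b']$ we have $N\le1/2$ and $t\ge2\tau$, so this segment lies in the interior of the zero set. Since $G$ is convex and $t$ is affine, for $q\in[a',b']$ and $1\le N(x)\le2$ we get
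\begin{equation}\label{star}
\langle\nabla N(x),x-q\rangle\ge\frac{t(q)}{t(x)}\bigl(N(x)-N(q)\bigr)\ge\tau .
\end{equation}
Taking $q=\bar x$ gives $\langle\nabla u',x-\bar x\rangle\ge\phi\,\langle\nabla g,x-\bar x\rangle\ge u'$ on $\mathcal C$. So $|\nabla u'|\ge2u'$ there. As $u'=g$ off $\mathcal C$, condition {\bf A1} holds.

Let $g_*>0$ be the infimum of $g$ off $\{N<1\}$. If $2s'<g_*$, then $\{u'\le2s'\}\subset\mathcal C\subset U$. At a point with $0<u'\le2s'$ we have $0<\chi(N)\le2s'/g_*$, and \eqref{star} gives
\[
\frac{\langle\nabla u',x-a'\rangle}{u'}\ge-\frac{\|g\|_1}{g_*}+\tau\,\frac{\chi'(N)}{\chi(N)} .
\]
The right side exceeds $1$ when $s'$ is small. Where $u'=0$ we also have $\nabla u'=0$. Thus {\bf A2} holds.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{hilbert}}
Start from $(u_0,a_0,b_0)=(u_0,e/10,-e/10)$. For $j=0,1,\dots$, apply Lemma~\ref{swap} to $(u_j,a_j,b_j)$ with $m=j+2$ and $\eta=\eta_j=10^{-3}2^{-j}$. This gives $(u_{j+1},a_{j+1},b_{j+1})$, $T_j$ and $\mathcal C_j$. We take $s_0=1$ for $j=0$, and for $j\ge1$ we take $s_0$ below the infimum of $u_j$ off $\mathcal C_{j-1}$. Then $\mathcal C_j\subset\mathcal C_{j-1}$, and $u_{j+1}=u_j$ off $\mathcal C_{j-1}$.

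The functions $u_j$ increase and converge with all derivatives to a function $u$, and $u=u_{j+1}$ off $\mathcal C_j$. By (b), the points $a_{2j}$ converge. Their limit lies in each of the nested closed sets $u_j^{-1}(0)$. So $u$ has a zero, and it is a model function. Statement (b) also gives
\[
|a_j-(-1)^je/10|\le4\cdot10^{-3}.
\]
By (c), locality and the Borel-Cantelli lemma, the run on $u$ almost surely satisfies $|\langle x^{T_j}-a_j,e\rangle|\le2\eta_j$ for all large $j$. Since $T_j\to\infty$, the numbers $\langle x^k,e\rangle$ almost surely have no limit. As $\hat u\in\mathcal F_\sigma$, this contradicts (iii). \qed

\section{Conclusion}
For the classes $\mathcal F_\sigma$, we have determined when the integrability condition in the Kurdyka-\L ojasiewicz inequality is needed for finite length, which answers Problems 1 and 2. It is needed by deterministic methods in every dimension $n\ge3$, and by all methods in $\ell^2$. In these cases, steepest descent already guarantees finite length whenever any such method does. Without the condition, the optimal deterministic variation exponent in finite dimension $n\ge2$ is $n-1$, while randomized exhaustive search has finite expected length.

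\end{document}
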